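\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Composite Guiding Vector Fields That Avoid Deadlock Almost Everywhere Without Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A composite guiding vector field blends a path-following field with a reactive field near each obstacle. Yao, Lin, Anderson and Cao proved that such a planar field is safe and almost never deadlocks if each mixed area contains exactly one equilibrium and is crossed by a trajectory. We remove both conditions by changing only the blending weights, for which we give a formula. We assume that the reactive areas are disjoint with connected boundaries, that the obstacle functions have no critical points in the closed mixed areas, and that any zeros of the path-following field on the reactive boundaries are hyperbolic sources. Suitable weights then exist if and only if this field points strictly outward somewhere on each reactive boundary. The volume of points that have not yet escaped decays exponentially. The same criterion holds in every higher dimension if the tangential part of the reactive field is also designed. Under further assumptions on the nominal flow and on the way a closed path crosses the obstacles, we prove convergence to the unoccluded part of the path. We also treat a translating obstacle that the nominal field outruns in a fixed direction.
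\end{abstract}

\section{Introduction}
Many robotic tasks prescribe a curve to be followed but no schedule for following it. A guiding vector field encodes such a task as a feedback law whose integral curves approach the curve and travel along it \cite{kap,gon10,sing}. When obstacles cover parts of the curve, it is natural to keep this field away from them and to blend it with a collision-avoiding field nearby. The blend can create attracting equilibria or closed orbits, and the robot then remains near an obstacle forever.

Yao, Lin, Anderson and Cao \cite{yao} studied this construction for planar obstacles of arbitrary shape. Their Theorem 1 excludes deadlock for almost all initial points under three conditions. Condition C.2 requires that the reactive area contain no zero of the path-following field and that the blend have exactly one equilibrium in the mixed area, where both fields act. Condition C.3 requires a trajectory that crosses the mixed area from the inside out. The authors note that these conditions are hard to check. They exhibit a deadlock and resolve it by switching. Their proof uses the Poincar\'e--Bendixson theorem, and they leave higher dimensions open.

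Other methods without switching restrict the geometry or address a different task. Panagou \cite{pan} blends vector fields around circular obstacles, and navigation functions \cite{rk} lead to a goal point. Huber, Slotine and Billard \cite{roam} rotate a nonlinear nominal field in any dimension, for obstacles that are star-shaped or trees of stars. Our main tool is Rantzer's density criterion \cite{ran}, which Rantzer and Ceragioli \cite{rc} used to blend controllers. Densities have been constructed for navigation to a target among static and moving obstacles \cite{zheng,nar}; in the C-shaped example of \cite{zheng}, convergence is obtained by enlarging the sensing region. Recently, Gon\c{c}alves, Wu, Rezende and Yao \cite{gon26} used a density to analyze a guiding vector field without obstacles. We are not aware of an earlier result that removes C.2 and C.3 for a given obstacle and given gains.

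\emph{Contributions:} Under Assumptions \ref{a1}--\ref{a3} below, we prove the following.

1) In the plane, C.2 and C.3 can be replaced by one inequality at one point of each reactive boundary. This inequality is necessary and sufficient for suitable weights to exist (Theorem \ref{t1}), and it is automatic when the reactive area meets the path. The two fields, their gains and both boundaries stay as given. The weights are given by \eqref{weight} in terms of two auxiliary functions and three large constants, and they yield an exponential escape estimate. There are obstacles to which this result applies although C.2 fails for \emph{every} choice of weights (Section \ref{ex1}).

2) Theorem \ref{t1} holds in $\Rn$ for all $n\ge3$, for connected reactive boundaries of any topology. Here we also design the tangential part of the reactive field. Section \ref{ex2} shows that this part cannot be prescribed arbitrarily.

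3) Leaving a reactive area does not prevent a robot from returning to the same pocket again and again. Theorem \ref{t2} excludes this for almost all trajectories in the nominal basin of the path, if the closed reactive areas lie in that basin. For an unbounded path, under a uniform exit condition, they converge to the path. For a closed path with smooth data and transversal crossings (at most two per obstacle in the plane), they converge to a periodic orbit that coincides with the path outside the reactive areas.

4) For a translating obstacle, one weight works for all motions with given bounds under which the nominal field outruns the obstacle in a fixed direction (Theorem \ref{t3}). The motion need not be slow.

\emph{Paper Structure:} Section \ref{s2} states the problem. Section \ref{s3} constructs the field, and Section \ref{s4} proves the main theorem. Sections \ref{s5} and \ref{s6} treat convergence and moving obstacles. Section \ref{s7} gives examples, and Section \ref{s8} concludes.

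\section{Problem formulation}\label{s2}
We work in $\Rn$ with $n\ge2$. Smooth means $C^\infty$, and ``almost all'' refers to the Lebesgue measure $\vol$. A trajectory \emph{leaves} a set if it is outside that set at some later time.

\subsection{Desired paths}
Let $a$ be the path-following, or nominal, vector field. Write $\Phi_t$ for its flow and $\cC=a^{-1}(0)$ for its singular set.

\begin{assump}\label{a1}
The field $a$ is $C^1$ and forward complete. The desired path $\cP$ is a nonconstant orbit of $a$ and a properly embedded circle or line. There is a $C^1$ error function $V\ge0$ with $V^{-1}(0)=\cP$ and $a\cdot\nabla V<0$ outside $\cP\cup\cC$.
\end{assump}

In \cite{yao}, $\cP=\phi^{-1}(0)\subset\mathbb R^2$, and one takes $V=\phi^2$ and
\begin{equation}\label{nominal}
a=\alpha\,(\gamma_0E\nabla\phi-k_p\phi\nabla\phi).
\end{equation}
Here $E$ is the rotation by $\pi/2$, $\gamma_0=\pm1$, $k_p>0$, and $\alpha$ is a positive $C^1$ factor, which can be used to ensure completeness. The fields of \cite{sing} for a path $\{\phi_1=\dots=\phi_{n-1}=0\}$ are covered in the same way, with $V=\sum_j k_j\phi_j^2$.

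\subsection{Obstacles, reactive areas and repulsive areas}
There are finitely many obstacles. Obstacle $i$ is described by $\varphi_i\in C^2(\Rn)$ and a constant $c_i<0$. It lies in the \emph{repulsive area} $Q_i=\{\varphi_i<c_i\}$, which lies in the \emph{reactive area} $R_i=\{\varphi_i<0\}$. Their boundaries are $\cQ_i=\{\varphi_i=c_i\}$ and $\cR_i=\{\varphi_i=0\}$. The open and closed \emph{mixed areas} are
\[
M_i=\{c_i<\varphi_i<0\},\qquad K_i=\{c_i\le\varphi_i\le0\}.
\]
A set without a subscript is the union over $i$. We also drop subscripts when working near a single obstacle.

\begin{assump}\label{a2}
The sets $\{\varphi_i\le0\}$ are compact and pairwise disjoint, and their union does not contain $\cP$. Each $\cR_i$ is nonempty and connected, and $\nabla\varphi_i\ne0$ on $K_i$.
\end{assump}

\begin{assump}\label{a3}
Every point of $\cC\cap\cR$ is a hyperbolic source: all eigenvalues of $Da$ there have positive real part.
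\end{assump}

\begin{remark}\label{r1}
Apart from $\nabla\varphi_i\neq0$ on $K_i$, Assumption \ref{a2} is part of the setting of \cite{yao}, where the sign of $c_i$ is a convention. The remaining requirement follows from Condition C.1 there. Indeed, C.1 makes every trajectory of the reactive field starting on $\cQ_i$ converge to $\cR_i$. Along these trajectories $\varphi_i$ increases to $0$, uniformly by Dini's theorem. They therefore sweep out an open and closed subset of the annulus $M_i$, so $M_i$ contains no zero of the reactive field. Assumption \ref{a3} is vacuous if $\cC\cap\cR=\emptyset$, which \cite{yao} needs in order to take the index of $\cR_i$.
\end{remark}

\subsection{Problem statement}
The reactive vector field of an obstacle is
\begin{equation}\label{reactive}
b=\beta\,(\Omega\nabla\varphi-k\varphi\nabla\varphi),\qquad \Omega^\top=-\Omega .
\end{equation}
The gain $k>0$ and the positive $C^1$ function $\beta$ are given. For $n=2$, the matrix $\Omega=\pm E$ is also given. For $n\ge3$, the designer chooses $\Omega$ as a bounded $C^1$ matrix function on $R$. In all cases,
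\begin{equation}\label{kappa}
b\cdot\nabla\varphi=-\kappa\varphi,\qquad \kappa:=\beta k\|\nabla\varphi\|^2>0\ \text{ on }K .
\end{equation}

\begin{defn}\label{d1}
A \emph{weight} is a $C^1$ function $S$ with $S=0$ on $\overline Q$, $0<S<1$ on $M$, and $S=1$ outside $R$. A \emph{composite field} is a $C^1$ vector field of the form
\begin{equation}\label{comp}
\chi=Sa+(1-S)b ,
\end{equation}
where $S$ is a weight, $b=b_i$ on $R_i$, and $\chi=a$ outside $R$.
\end{defn}

Thus $S$ and $1-S$ are the zero-in and zero-out functions of \cite{yao}. The choice $\alpha=\beta=1$ gives the unnormalized field of that paper. If $\cC\cap K=\emptyset$, its normalized field is obtained by making $a$ and $b$ unit vectors near $K$. Away from $K$, the factors only reparametrize time.

\begin{defn}[after {\cite[Definition 1]{yao}}]\label{d2}
A composite field solves the problem of vector-field guided path following with collision avoidance (VF-CAPF) if the trajectories of $\dot\xi=\chi(\xi)$ with $\xi(0)\notin\overline Q$ have the following properties.
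\begin{enumerate}
\item (Safety) They never meet $\overline Q$.
\item (Bounded error) $V(\xi(t))$ is bounded, and it strictly decreases while $\xi(t)\notin\overline R\cup\cP\cup\cC$.
\item (Penetrability) For almost all $\xi(0)$, the trajectory leaves $\overline R_i$ whenever it is in $\overline R_i$.
\end{enumerate}
\end{defn}

The definition in \cite{yao} has two more clauses. One asks for path following in the absence of obstacles, which concerns $a$ alone. The other forbids infinitely fast crossings. As in \cite{yao}, it is met because $\chi$ is bounded near $\overline R$.

\section{Composite vector field}\label{s3}
We treat one obstacle in this section. The construction uses a function $\psi$ that increases along $a$ and a function $\theta$ that increases along $b$.

\subsection{Progress functions}
The first lemma is standard; compare \cite[Section 6.4]{dh}. We will also need the functions built in its proof.

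\begin{lemma}\label{l1}
Let $f$ be a $C^1$ vector field and $X$ a compact set that every trajectory of $f$ starting in $X$ leaves. Then there is a smooth function $\psi$ with $f\cdot\nabla\psi>0$ on $X$.
\end{lemma}
\begin{proof}
Let $F_t$ be the flow of $f$, and let $x\in X$ and $T>0$ satisfy $F_T(x)\notin X$. Choose a smooth $\zeta\ge0$ with $\zeta(x)>0$, supported so near $x$ that its support contains no zero of $f$ and is mapped outside $X$ by $F_T$. Put
\begin{equation}\label{psix}
\psi_x(y)=\int_0^T\zeta(F_{-t}(y))\,dt ,
\end{equation}
where the integrand is zero if $F_{-t}(y)$ is undefined. This function is $C^1$, nonnegative and positive at $x$. Its support is compact and contains no zero of $f$. Moreover, $f\cdot\nabla\psi_x=\zeta-\zeta\circ F_{-T}$, which equals $\zeta$ on $X$. By compactness, a finite sum of such functions has positive derivative along $f$ on $X$. A sufficiently fine mollification keeps this property.
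\end{proof}

To prepare for moving obstacles, we base the design on lower bounds for the nominal field.

\begin{defn}\label{d3}
\emph{Design data} consist of a smooth function $\psi$ on $\Rn$ and continuous functions $h,r,d$ on $K$ such that
\begin{itemize}
\item[(D1)] on $\cR$ we have $r\ge0$, and $d>0$ wherever $r=0$;
\item[(D2)] $h>0$ at every global maximum point of $\psi|_{\cR}$.
\end{itemize}
A $C^1$ vector field $\tilde a$ \emph{obeys} the data if
\begin{equation}\label{obey}
\tilde a\cdot\nabla\varphi\ge h,\qquad \tilde a\cdot\nabla\psi\ge r,\qquad \dv\tilde a\ge d\qquad\text{on }K .
\end{equation}
We call $\psi$ a \emph{progress function} if (D1) and (D2) hold with $h=a\cdot\nabla\varphi$, $r=a\cdot\nabla\psi$ and $d=\dv a$.
\end{defn}

\begin{lemma}\label{l2}
(i) A smooth $\psi$ with $a\cdot\nabla\psi>0$ on $\overline R$ is a progress function.

(ii) If $a\cdot\nabla\varphi>0$ at some $q\in\cR$, then a progress function exists.
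\end{lemma}
\begin{proof}
(i) Condition (D1) is clear. Since $\psi$ has no critical point in $\overline R$, a maximum point of $\psi|_\cR$ also maximizes $\psi$ on $\overline R$. At such a point $\nabla\psi$ is a positive multiple of $\nabla\varphi$, which gives (D2).

(ii) We first show that the $a$-trajectory from any $x\in\cR\setminus\cC$ leaves $\cR$. Otherwise, by LaSalle's principle, its $\omega$-limit set is a nonempty invariant subset of $\cR\cap(\cP\cup\cC)$. This set cannot meet $\cP$, because it would then contain the whole orbit $\cP$, contrary to Assumption \ref{a2}. Hence it contains a hyperbolic source, which is impossible for a nonconstant trajectory. So \eqref{psix}, with $f=a$ and $X=\cR$, is available for every $x\in\cR\setminus\cC$.

The set $\cC\cap\cR$ is finite. Choose a smooth $\psi_1$ that agrees near each of its points with a strict quadratic Lyapunov function for $-a$. Then $\{x\in\cR\setminus\cC:a\cdot\nabla\psi_1\le0\}$ is compact. Adding to $\psi_1$ a large multiple of a finite sum of functions $\psi_x$, we obtain $\psi_2$ with $a\cdot\nabla\psi_2>0$ on $\cR\setminus\cC$. Since $\dv a>0$ at a hyperbolic source, (D1) holds.

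For $x=q$, we can take $T$ and the support of $\zeta$ so small that $\psi_q$ is supported in $\{a\cdot\nabla\varphi>0\}$. For large $L$, the function $\psi=\psi_2+L\psi_q$ still satisfies (D1), and $\psi(q)$ exceeds all values of $\psi$ on $\cR\cap\{a\cdot\nabla\varphi\le0\}$. This gives (D2). Finally, $\psi-\psi_1$ vanishes near $\cC$, so a fine mollification of this difference preserves both conditions.
\end{proof}

For example, if $a\cdot\be>0$ on $\overline R$ for a constant vector $\be$, then $\psi(\xi)=\be\cdot\xi$ is a progress function, whatever the shape of the obstacle.

\subsection{Reactive vector field}
Fix design data. By (D2), there is a number $\psi_0<\max_\cR\psi$ such that $\psi<\psi_0$ on the compact set $\cR\cap\{h\le0\}$. Choose a nonempty relatively open set $U\subset\cR$ with $\psi>\psi_0$ on $\overline U$. In particular, $h>0$ on $\overline U$. We call $U$ the \emph{exit patch}.

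\begin{lemma}\label{l3}
There is a smooth function $\theta$ on $\Rn$ such that $b\cdot\nabla\theta>0$ on $\cR\setminus U$, where for $n\ge3$ we set
\begin{equation}\label{Omega}
\Omega=\nabla\theta\,\nabla\varphi^\top-\nabla\varphi\,\nabla\theta^\top .
\end{equation}
\end{lemma}
\begin{proof}
For $n=2$, the curve $\cR$ is a periodic orbit of $b$. Apply Lemma \ref{l1} with $f=b$ and $X=\cR\setminus U$.

For $n\ge3$, $\cR$ is a compact connected manifold of dimension at least two. Give it a compatible smooth structure, take a Morse function, and move its finitely many critical points into $U$ by a diffeomorphism (see \cite{hirsch} for these facts). Extend the result to a $C^1$ function on $\Rn$, and let $\theta$ be a smooth function that is $C^1$-close to it near $\cR$. Then $\nabla\theta$ and $\nabla\varphi$ are linearly independent on $\cR\setminus U$. On that set,
\[
b\cdot\nabla\theta=\beta\big(\|\nabla\theta\|^2\|\nabla\varphi\|^2-(\nabla\theta\cdot\nabla\varphi)^2\big)>0 .\qedhere
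\]
\end{proof}

In the plane, one may think of $\theta$ as arc length along $\cR$, reset inside $U$. In $\mathbb R^3$, \eqref{Omega} gives $\Omega\nabla\varphi=\nabla\varphi\times v$ with $v=\nabla\theta\times\nabla\varphi$. This is the form proposed in \cite[Section VI-D]{yao}, where $v$ is constant.

\subsection{Zero-in and zero-out functions}
Fix a smooth nondecreasing function $H$ with $H(s)=0$ for $s\le0$, $H(s)>0$ for $s>0$, and $H(s)=1$ for $s\ge1$. For positive constants $\sigma,\lambda,\ell$, put
\begin{gather*}
m=e^{\lambda(\psi-\psi_0)},\qquad w=e^{\sigma\theta},\qquad u=\ell\max\{0,-\varphi\},\\
f_1=H\Big(2-\frac{2\varphi}{c}\Big),\qquad f_2=\frac{\ell u}{1+u}\,H(\ell^2u).
\end{gather*}
The weight and its density are
\begin{equation}\label{weight}
S=\frac{f_1m}{f_1m+f_2w},\qquad \rho=(1+u)e^{-u}(f_1m+f_2w).
\end{equation}
Both $f_1$ and $f_2$ are smooth functions of $\varphi$. The first is positive exactly for $\varphi>c$, and the second exactly for $\varphi<0$. Hence $S$ is a weight, and it is as smooth as $\varphi$, like the weights in \cite[Section VI-A]{yao}. The function $\rho$ is positive and equals $m$ outside $R$. It is $C^1$ because the derivative of $(1+u)e^{-u}$ vanishes at $u=0$.

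The weights in \cite[Section VI-A]{yao} depend on $\varphi$ alone, whereas \eqref{weight} also varies along the boundary. It favors $b$ where $a$ points inward and favors $a$ near the exit patch. The resulting motion resembles a smooth, memoryless version of following a boundary up to a leave point \cite{bug}.

\section{Analysis of the composite vector field}\label{s4}
The first two objectives hold for all weights, by arguments like those in \cite{yao}.

\begin{lemma}[Safety and bounded error]\label{l4}
Every composite field is forward complete and satisfies objectives 1) and 2) of Definition \ref{d2}. The complement of $Q$ is positively invariant.
\end{lemma}
\begin{proof}
The field equals $a$ outside a compact set, so it is forward complete. On $\cQ$, \eqref{kappa} gives $\chi\cdot\nabla\varphi=-\kappa c>0$. Hence the complements of $Q$ and of $\overline Q$ are positively invariant. Outside $R$ we have $\dot V=a\cdot\nabla V\le0$, with strict inequality off $\cP\cup\cC$. Therefore $V(\xi(t))\le\max\{V(\xi(0)),\max_{\overline R}V\}$.
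\end{proof}

The next lemma is a form of Rantzer's argument \cite{ran}.

\begin{lemma}[Escape estimate]\label{l5}
Let $f(t,x)$ and $D_xf$ be continuous, and let $\dot x=f(t,x)$ be forward complete. Let $X$ be compact, $\rho$ a positive $C^1$ function, and $\epsilon>0$. Denote by $X_t$ the set of initial points whose trajectories satisfy
\begin{equation}\label{stay}
x(s)\in X\quad\text{and}\quad \dv(\rho f)(s,x(s))\ge\epsilon\rho(x(s))
\end{equation}
for all $s\in[0,t]$. Then $\vol X_t\le Ce^{-\epsilon t}$, where $C=\int_X\rho/\min_X\rho$. Moreover, the initial points for which \eqref{stay} holds for all sufficiently large $s$ form a null set.
\end{lemma}
\begin{proof}
Let $F_s$ be the solution map from time $0$ to time $s$, and let $J_s=(\rho\circ F_s)\det DF_s$. By Liouville's formula, on the compact set $X_t$ and for $s\le t$,
\[
\partial_sJ_s=\dv(\rho f)(s,F_s)\det DF_s\ge\epsilon J_s .
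\]
Consequently,
\[
e^{\epsilon t}\int_{X_t}\rho\le\int_{X_t}J_t=\int_{F_t(X_t)}\rho\le\int_X\rho .
\]
The same estimate holds from any integer starting time $j$. So the states at time $j$ from which \eqref{stay} holds forever form a null set. Its preimage under $F_j$, a $C^1$ diffeomorphism onto its image, is also null. Take the union over $j$.
\end{proof}

The following inequality is the main step. It requires no information about the equilibria of the blend.

\begin{lemma}[Density inequality]\label{l6}
Fix design data, and choose $\psi_0$, $U$ and $\theta$ as in Section \ref{s3}. Take $\sigma$ sufficiently large, then $\lambda$ sufficiently large, and then $\ell$ sufficiently large. There is $\epsilon>0$ such that every field $\tilde a$ obeying the data satisfies
\begin{equation}\label{ineq}
\dv(\rho\tilde\chi)\ge\epsilon\rho\quad\text{on }K,\qquad\text{where }\tilde\chi=S\tilde a+(1-S)b .
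\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: Choice of $\sigma$.} Define
\[
g=\dv(wb)-\kappa w=w\,(\sigma\,b\cdot\nabla\theta+\dv b-\kappa).
\]
By Lemma \ref{l3}, for large $\sigma$ we have $g>0$ on the compact set $\cR\setminus U$. Fix such a $\sigma$.

\emph{Step 2: Choice of $\lambda$.} We claim that for all large $\lambda$,
\begin{equation}\label{bdry}
\lambda r+d>0\quad\text{and}\quad g+mh>0\qquad\text{on }\cR .
\end{equation}
The first inequality follows from (D1), since $r$ is bounded away from zero on $\cR\cap\{d\le0\}$. For the second, let $\lambda\to\infty$. On $\overline U$, $mh\to\infty$ uniformly. On $\cR\cap\{h\le0\}$, which is disjoint from $U$, the function $g$ is bounded away from zero and $m\to0$ uniformly. At all other points of $\cR$, both $g$ and $h$ are positive. This proves the claim.

Fix such a $\lambda$. By continuity, there are $\delta_0>0$ and $0<\eta<|c|/2$ such that
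\begin{equation}\label{collar}
m(\lambda r+d)\ge\delta_0\quad\text{and}\quad g+mh\ge\delta_0\qquad\text{on }\{-\eta\le\varphi\le0\}.
\end{equation}
On this collar, $f_1=1$.

\emph{Step 3: The divergence.} By \eqref{weight},
\[
\rho\tilde\chi=(1+u)e^{-u}f_1\,m\tilde a+\ell ue^{-u}H(\ell^2u)\,wb .
\]
On $M$ we have $\tilde a\cdot\nabla u=-\ell\,\tilde a\cdot\nabla\varphi$ and, by \eqref{kappa}, $b\cdot\nabla u=-\kappa u$. Write $f_1'=df_1/d\varphi\ge0$. Differentiation gives, on $M$ and by continuity on $K$,
\begin{align*}
e^u\dv(\rho\tilde\chi)={}&(1+u)\,m\big[f_1(\lambda\,\tilde a\cdot\nabla\psi+\dv\tilde a)+f_1'\,\tilde a\cdot\nabla\varphi\big]\\
&+\ell u\big[f_1m\,\tilde a\cdot\nabla\varphi+H(\ell^2u)(g+\kappa wu)-\kappa w\,\ell^2uH'(\ell^2u)\big].
\end{align*}
The three quantities bounded in \eqref{obey} have nonnegative coefficients here. Therefore $e^u\dv(\rho\tilde\chi)\ge G$, where
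\begin{align*}
G&=(1+u)G_1+\ell uG_2,\\
G_1&=m\big[f_1(\lambda r+d)+f_1'h\big],\\
G_2&=f_1mh+H(\ell^2u)(g+\kappa wu)-\kappa w\,\ell^2uH'(\ell^2u).
\end{align*}
The function $G$ is continuous on $K$ and does not depend on $\tilde a$.

\emph{Step 4: Choice of $\ell$.} Let $\ell\ge\max\{1,1/\eta\}$. Since $sH'(s)$ is bounded, there is a constant $C_0>0$, independent of $\ell$, such that on $K$,
\[
G_1\ge-C_0,\qquad G_2\ge H(\ell^2u)\kappa wu-C_0 .
\]
We consider three ranges of $u$.

If $0\le u\le\ell^{-2}$, the point lies in the collar and $\ell u\le1/\ell$. Hence $G\ge\delta_0-C_0/\ell$.

If $\ell^{-2}\le u\le\ell\eta$, the point lies in the collar, $H(\ell^2u)=1$ and $H'(\ell^2u)=0$. By \eqref{collar}, $G_1\ge\delta_0$ and $G_2\ge\delta_0$. Hence $G\ge\delta_0$.

If $u\ge\ell\eta$, then $u\ge1$ and $H(\ell^2u)=1$. Hence
\[
G\ge u\Big[\ell\big(\ell\eta\min_K(\kappa w)-C_0\big)-2C_0\Big].
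\]
For large $\ell$, all three bounds are positive. Take $\epsilon=\min_K(e^{-u}G/\rho)$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{t1}
Let $n\ge2$, and let Assumptions \ref{a1}--\ref{a3} hold. Some composite field solves the VF-CAPF problem if and only if
\begin{equation}\tag{E}\label{E}
\text{each $\cR_i$ contains a point at which } a\cdot\nabla\varphi_i>0 .
\end{equation}
If \eqref{E} holds, a solution is given on each $R_i$ by the weight \eqref{weight}, together with \eqref{Omega} when $n\ge3$. For this solution there are $C,\epsilon>0$ such that, for all $t\ge0$,
\begin{equation}\label{tail}
\vol\{\xi(0)\in K:\ \xi(s)\in\overline R\text{ for all }s\in[0,t]\}\le Ce^{-\epsilon t}.
\end{equation}
The requirement in \eqref{E} holds for obstacle $i$ whenever $\overline R_i\cap\cP\ne\emptyset$ or $\overline R_i\cap\cC=\emptyset$.
\end{theorem}
\begin{proof}
By Nagumo's theorem \cite{bm}, $\overline R_i$ is positively invariant for a $C^1$ field $f$ exactly when $f\cdot\nabla\varphi_i\le0$ on $\cR_i$. Every composite field equals $a$ on $\cR_i$. So if \eqref{E} fails for obstacle $i$, no trajectory leaves $\overline R_i$. Penetrability then fails on the nonempty open set $M_i$.

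Suppose \eqref{E} holds. Lemma \ref{l2}(ii) provides a progress function for each obstacle, and $a$ obeys the corresponding data. Lemma \ref{l6} gives \eqref{ineq} on each $K_i$. By Lemma \ref{l4}, a trajectory that starts outside $Q$ lies in $K_i$ whenever it lies in $\overline R_i$. Lemma \ref{l5} with $X=K_i$ now gives \eqref{tail} and penetrability. Lemma \ref{l4} gives the other objectives.

For the last statement, it suffices to find an $a$-trajectory that leaves $\overline R_i$. If $\cP$ meets $\overline R_i$, we can use $\cP$ itself. Indeed, it is either a periodic orbit not contained in $\overline R_i$, or a properly embedded line, along which trajectories leave every compact set. If $\overline R_i$ meets neither $\cP$ nor $\cC$, then $a\cdot\nabla V$ has a negative maximum on $\overline R_i$, so every trajectory leaves.
\end{proof}

\begin{remark}[Comparison]
By Remark \ref{r1}, Theorem \ref{t1} applies to the configurations covered by \cite[Theorem 1]{yao}. It needs neither a unique equilibrium nor a crossing trajectory. For unnormalized fields, it also allows singular points inside $R$. The weight is now designed, which is unavoidable, since other weights can deadlock \cite[Section VI-C]{yao}. In that example $\phi=x^2/9+y^2-1$, and the only singular point is a hyperbolic source lying on $\cR$. The unnormalized version of the example satisfies our assumptions and \eqref{E}, so it can be solved without switching. The design is also local: each obstacle is treated using only the data near $\overline R_i$.
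\end{remark}

\begin{remark}[Sharpness and robustness]
If $n=2$ and $\overline R_i\cap\cC=\emptyset$, every composite field has an equilibrium in $M_i$ \cite[Lemma 7]{yao}. So ``almost all'' cannot be replaced by ``all''. If $L$ is a local Lipschitz constant, a ball of radius proportional to $e^{-Lt}$ around this equilibrium stays in $M_i$ up to time $t$. So the decay in \eqref{tail} cannot be faster than exponential. Safety and \eqref{ineq}, with $\epsilon/2$ in place of $\epsilon$, persist under time-varying perturbations that are uniformly small in $C^1(K)$. By Lemma \ref{l5}, so does exponential escape.
\end{remark}

\section{Convergence to the unoccluded path}\label{s5}
Definition \ref{d2} does not require the robot to get past an obstacle. To prove that it does, we use one function $\psi$ for all obstacles.

\begin{lemma}\label{l7}
Let $X\supset\overline R$ be a compact set that every $a$-trajectory starting in $X$ leaves. Then there are a composite field $\chi$, of the form given in Section \ref{s3}, and a positive $C^1$ function $\rho$ on $\Rn$ with $\dv(\rho\chi)>0$ on $X\setminus Q$.
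\end{lemma}
\begin{proof}
Lemma \ref{l1} gives $\psi$ with $a\cdot\nabla\psi>0$ on $X$. By Lemma \ref{l2}(i), it is a progress function for every obstacle. Apply Lemma \ref{l6} with a common $\lambda$, so large that also $\lambda\,a\cdot\nabla\psi+\dv a>0$ on $X$. Multiply the density of obstacle $i$ by the constant $e^{\lambda\psi_{0,i}}$. It then equals $e^{\lambda\psi}$ outside $R_i$. Use this rescaled density on $R_i$, and use $e^{\lambda\psi}$ outside $R$.
\end{proof}

For a closed path, we first construct a locally attracting detour.

\begin{lemma}[Attracting detour]\label{l8}
Let $a$, $\varphi_i$ and $\beta_i$ be smooth. Suppose that $\cP$ is compact, meets $R$, and is transversal to $\cR$. If $n=2$, suppose also that it meets each $\cR_i$ in at most two points. Then some smooth composite field $\chi_\Gamma$ has an asymptotically stable periodic orbit $\Gamma$ with $\Gamma\cap\overline Q=\emptyset$ and $\Gamma\setminus R=\cP\setminus R$. This orbit runs through the arcs of $\cP\setminus R$ in their original direction and cyclic order.
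\end{lemma}
\begin{proof}
Fix any smooth composite field $\chi_*$ with constant $\Omega$.

\emph{Step 1: Gluing and free vectors.} If $\chi_j$ are composite fields and $\{\zeta_j\}$ is a finite $C^1$ partition of unity, then $\sum_j\zeta_j\chi_j$ is a composite field. Its weight is $S=\sum_j\zeta_jS_j$, and on $R$ its matrix is the weighted average $\sum_j\zeta_j(1-S_j)\Omega_j/(1-S)$. The field is smooth if the ingredients are. In the same way, a smooth expression \eqref{comp} with $0<S<1$, given near a point of $M$, can be combined with $\chi_*$ by a cutoff to give a composite field.

Call a vector $v\ne0$ \emph{free} at $x\in M$ in the following cases.
\begin{itemize}
\item For $n=2$: $a(x)$ and $b(x)$ are independent, and $v$ is a combination of them with positive coefficients.
\item For $n\ge3$: $v\cdot\nabla\varphi(x)>0$ or $a(x)\cdot\nabla\varphi(x)<0$.
\end{itemize}
This is an open condition on $(x,v)$. We claim that a smooth field $f$ with $f(x)$ free at $x$ is, near $x$, a positive multiple of a smooth composite field. It suffices to write $f=\mu a+\nu b$ with smooth positive $\mu,\nu$. For $n=2$ this is immediate. For $n\ge3$, choose a constant $\mu>0$, small in the first case and large in the second, so that $z=f-\mu a$ satisfies $z\cdot\nabla\varphi>0$ near $x$. Then $\nu b=z$ for
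\[
\nu=-\frac{z\cdot\nabla\varphi}{\kappa\varphi}>0,\qquad
\Omega=\frac{z\nabla\varphi^\top-\nabla\varphi\,z^\top}{\nu\beta\|\nabla\varphi\|^2}.
\]

\emph{Step 2: The curve.} By transversality, $\cP\cap R$ consists of finitely many arcs. Consider one, with entry point $x^-$ and exit point $x^+$ on $\cR_i$. Take short disjoint trajectory segments of $\chi_*$: a segment $J^-$ starting at $x^-$ and a segment $J^+$ ending at $x^+$. Apart from $x^\pm$, they lie in $M_i$. On $J^\pm$, both $a\cdot\nabla\varphi$ and $\chi_*\cdot\nabla\varphi$ have sign $\pm$. For $n=2$, the fields $a$ and $b$ are independent there, because $b$ is nonzero and tangent to $\cR_i$ at $x^\pm$. So in every dimension, $\chi_*$ is free along $J^\pm\cap M_i$.

Let $n=2$. The periodic orbit $\cR_i$ of $b$ crosses $J^\pm$ transversally at $x^\pm$. Hence the $b$-trajectory from a point of $J^-\cap M_i$ close to $x^-$ reaches $J^+$ transversally before it returns to $J^-$. By \eqref{kappa}, it stays in $M_i$. For a small constant $s_0>0$, the field $s_0a+(1-s_0)b$ has a connecting segment with the same properties. Together with parts of $J^\pm$, it forms a simple arc from $x^-$ to $x^+$ with two corners. At each corner, both one-sided tangents lie in the open convex cone of free vectors. We can therefore round the corners, keeping the arc simple and the tangents of the rounded parts free.

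Let $n\ge3$. Choose $y^\pm\in J^\pm$ with $\varphi(y^-)<\varphi(y^+)<0$. The flow of $\nabla\varphi/\|\nabla\varphi\|^2$ identifies $K_i$ with $\cR_i\times[c_i,0]$. Since $\cR_i$ is connected, a smooth arc with $\dot\varphi>0$ joins $y^-$ to $y^+$. Near $y^-$ all nonzero vectors are free, and at $y^+$ both one-sided tangents satisfy $\dot\varphi>0$. So rounding the corners gives an immersed arc from $x^-$ to $x^+$ with free tangents in $M_i$. Since $n\ge3$, general position \cite{hirsch} makes the finitely many arcs embedded and disjoint after a $C^1$-small perturbation away from their ends.

Replace the arcs of $\cP\cap R$ by these arcs. The result is a smooth embedded oriented circle $\Gamma$. Near each of its points, some smooth composite field is a positive multiple of the tangent of $\Gamma$ along $\Gamma$. This field is $\chi_*$, or a field with $S=s_0$ locally, or a field from Step 1. Gluing gives a smooth composite field $\chi'$ with periodic orbit $\Gamma$.

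\emph{Step 3: Stability.} Choose a small flow box for $\chi'$ around a point of $\Gamma$, in which the tangents of $\Gamma$ are free. Use coordinates $(s,y)\in\mathbb R\times\mathbb R^{n-1}$ with $\chi'=\partial_s$ and $\Gamma=\{y=0\}$. Let $\zeta\ge0$ be a smooth cutoff supported in the box and positive at its center. Set
\[
f=\chi'-L\,\zeta(s,y)\sum_jy_j\partial_{y_j}.
\]
Then $f=\chi'$ on $\Gamma$. The linearized return map of $f$ is that of $\chi'$ multiplied by $\exp(-L\int\zeta(s,0)\,ds)$. So $\Gamma$ is asymptotically stable for $f$ when $L$ is large. By Step 1, near each point of $\Gamma$ the field $f$ is a positive multiple of a smooth composite field. Gluing once more gives a smooth composite field $\chi_\Gamma$ that is a positive multiple of $f$ near $\Gamma$.
\end{proof}

Let $\cB=\{x:\dist(\Phi_t(x),\cP)\to0\text{ as }t\to\infty\}$ be the nominal basin of the path.

\begin{theorem}\label{t2}
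Let Assumptions \ref{a1}--\ref{a3} hold, and suppose $\overline R\subset\cB$.

(a) Suppose that $\cP$ is unbounded and that, for some $t_0$, we have $\Phi_t(\overline R)\cap\overline R=\emptyset$ for all $t\ge t_0$. Then there is a composite field solving the VF-CAPF problem such that, for almost all $\xi(0)\in\cB\setminus\overline Q$, the trajectory eventually stays outside $\overline R$ and converges to $\cP$.

(b) Suppose that the hypotheses of Lemma \ref{l8} hold. Then there is a composite field solving the VF-CAPF problem that has a periodic orbit $\Gamma$ as in that lemma, and $\Gamma$ attracts almost all $\xi(0)\in\cB\setminus\overline Q$. Along these trajectories, the path-following error outside $R$ tends to zero.
\end{theorem}
\begin{proof}
(a) Let $X=\bigcup_{0\le t\le t_0}\Phi_t(\overline R)$. If $x\in\overline R$ and $t\ge2t_0$, then $\Phi_t(x)\notin X$. Otherwise $\Phi_{t-s}(x)\in\overline R$ for some $s\in[0,t_0]$, contrary to the hypothesis. So Lemma \ref{l7} applies to $X$; let $\chi$ be the resulting field.

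Consider a trajectory of $\chi$ that starts outside $\overline Q$ and visits $\overline R$ at arbitrarily large times. Between visits it follows $a$, so each excursion lasts less than $t_0$ and stays in $X$. The trajectory therefore eventually stays in $X\setminus Q$. By Lemma \ref{l5}, such trajectories start in a null set. Together with Lemma \ref{l4}, this shows that $\chi$ solves the VF-CAPF problem. Every other trajectory from $\cB\setminus\overline Q$ eventually coincides with an $a$-trajectory through $\xi(0)$ or through a point of $\overline R$. Hence it converges to $\cP$.

(b) We combine a local and a global controller through their densities, following the idea of \cite{rc}. Take $\chi_\Gamma$ and $\Gamma$ from Lemma \ref{l8}. By the converse Lyapunov theorem \cite{wilson}, there is a smooth $W\ge0$ near $\Gamma$ that vanishes exactly on $\Gamma$ and satisfies $\chi_\Gamma\cdot\nabla W<0$ off $\Gamma$. After shrinking its domain and rescaling, we may assume that $\{W\le4\}$ is compact. Choose an open ball $B\subset\{W<1\}\setminus\overline R$ centered on $\cP$.

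Since $V$ is a strict Lyapunov function for $a$ near $\cP$, the path attracts compact subsets of $\cB$ uniformly. So $X_0=\cP\cup\bigcup_{t\ge0}\Phi_t(\overline R)$ is compact. It contains $\overline R$ and is positively invariant for $a$. Hence $X_0\setminus Q$ is positively invariant for every composite field. Every $a$-trajectory in $X_0$ has $\omega$-limit set $\cP$, and so it enters $B$. Lemma \ref{l7} with $X=X_0\setminus B$ gives $\chi$ and $\rho$ with $\dv(\rho\chi)>0$ on $X_0\setminus(B\cup Q)$.

On $\{W\le4\}$, define
\[
\rho_1=H(W-1)\,\rho,\qquad \rho_2=H(4-W)\,e^{L(3-W)} ,
\]
and put $\rho_1=\rho$ and $\rho_2=0$ elsewhere. Then $\rho_1+\rho_2>0$. By Step 1 of Lemma \ref{l8},
\[
\bar\chi=\frac{\rho_1\chi+\rho_2\chi_\Gamma}{\rho_1+\rho_2}
\]
is a composite field. It equals $\chi_\Gamma$ on $\{W\le1\}$. Because $H'\ge0$, on $\{1\le W\le4\}$ we have
\[
\dv(\rho_2\chi_\Gamma)\ge\rho_2\,(-L\,\chi_\Gamma\cdot\nabla W+\dv\chi_\Gamma).
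\]
The right side is nonnegative for large $L$, and it tends to infinity uniformly on $\{1\le W\le2\}$. On that set, $\dv(\rho_1\chi)$ is bounded and independent of $L$. Outside $\{W\le2\}$ we have $\rho_1=\rho$. So for large $L$,
\[
\dv\big((\rho_1+\rho_2)\bar\chi\big)>0\quad\text{on the compact set }Y=X_0\setminus\big(Q\cup\{W<1\}\big).
\]

By Lemma \ref{l5}, almost no trajectory of $\bar\chi$ eventually stays in $Y$. Hence, except for a null set of initial points, a trajectory that reaches $X_0\setminus Q$ enters $\{W<1\}$ and converges to $\Gamma$. Since $\Gamma\not\subset\overline R$, penetrability follows, and Lemma \ref{l4} gives the other objectives. Finally, every trajectory from $\cB\setminus\overline Q$ reaches $\overline R\setminus Q\subset X_0\setminus Q$. Otherwise it would be an $a$-trajectory that avoids $R$ and accumulates on all of $\cP$, which is impossible because $\cP$ meets $R$.
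\end{proof}

\begin{remark}
The hypotheses of (a) on the nominal flow hold for every graph $\phi=y-F(x)$ with $F\in C^2$, taking $\alpha=\gamma_0=1$ in \eqref{nominal}. Indeed, $\dot\phi=-k_p\phi(1+F'^2)$, so $\cB=\mathbb R^2$. Also, $|\dot x+1|=k_p|\phi F'|\le-\frac12\frac{d}{dt}|\phi|$. This gives $|x(t)-x(0)+t|\le|\phi(\xi(0))|/2$, and hence a uniform exit time.
\end{remark}

\section{Moving obstacles}\label{s6}
Consider one obstacle translated by a $C^2$ function $p(t)$, so that its reactive area at time $t$ is $R+p(t)$. As proposed in \cite[Remark 9]{yao}, we add a term to the reactive field to compensate for the motion. Our field is
\begin{equation}\label{moving}
\chi(t,\xi)=S(y)\,a(\xi)+(1-S(y))\big(b(y)+\dot p(t)\big),\qquad y=\xi-p(t).
\end{equation}
Definition \ref{d2} is now read with the translated sets. The system is not autonomous, so the Poincar\'e--Bendixson theorem does not apply even for $n=2$. Lemma \ref{l6} does apply, because it is uniform in the nominal field.

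\begin{theorem}\label{t3}
Let Assumptions \ref{a1} and \ref{a2} hold for one obstacle. Fix a unit vector $\be$ and constants $\delta,A>0$. There is a weight \eqref{weight}, with a matrix \eqref{Omega} if $n\ge3$, that is independent of $a$ and $p$ and has the following property. Suppose that, for all $t\ge0$, the set $\overline R+p(t)$ lies in a fixed tube $\cT=\{V\le V_0\}$ and
\begin{equation}\label{outrun}
(a(\xi)-\dot p(t))\cdot\be\ge\delta,\qquad \|a(\xi)-\dot p(t)\|\le A,\qquad \dv a(\xi)\ge-A
\end{equation}
for all $\xi\in K+p(t)$. Then \eqref{moving} solves the VF-CAPF problem, and \eqref{tail} holds in the coordinate $y$ with constants independent of $a$ and $p$. If \eqref{outrun} holds for all $\xi\in\cT$ and $t\ge0$, then almost every trajectory starting outside the closed repulsive area eventually stays outside the closed reactive area.
\end{theorem}
\begin{proof}
In the moving frame,
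\[
\dot y=S\tilde a+(1-S)b,\qquad \tilde a(t,y)=a(y+p(t))-\dot p(t).
\]
Let $N=\nabla\varphi/\|\nabla\varphi\|$ on $K$, and set
\[
\psi=\be\cdot y,\qquad r=\delta,\qquad d=-A,\qquad h=\|\nabla\varphi\|\,\big(\delta-A\|N-\be\|\big).
\]
At a global maximum point of $\psi|_\cR$ we have $N=\be$, so these are design data. By \eqref{outrun}, $\tilde a(t,\cdot)$ obeys them for every $t$. Choose $S$ by Lemma \ref{l6}; by \eqref{bdry}, $\lambda\delta>A$. Safety follows as in Lemma \ref{l4}, since $\dot y=b$ on $\cQ$. The error is nonincreasing outside the reactive area, so $V(\xi(t))\le\max\{V(\xi(0)),V_0\}$. Lemma \ref{l5} gives \eqref{tail} and penetrability.

Now let \eqref{outrun} hold on $\cT$. Consider a trajectory that starts outside the closed repulsive area and has $y(t)\in\overline R$ at arbitrarily large times. After its first visit, $\xi(t)$ stays in $\cT$. During an excursion from $\overline R$, we have $\be\cdot\dot y\ge\delta$ and $\|\dot y\|\le A$. So the excursion lasts at most $\diam(R)/\delta$, and $y(t)$ stays in the compact set
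\[
X=\{y\notin Q:\ \dist(y,\overline R)\le A\diam(R)/\delta\}.
\]
During the excursions, $\rho=m$ and $\dv(\rho\tilde a)\ge(\lambda\delta-A)\rho$ along the trajectory. On $K$, \eqref{ineq} holds. By Lemma \ref{l5}, such trajectories start in a null set.
\end{proof}

\section{Examples}\label{s7}

\subsection{No weight gives a unique equilibrium}\label{ex1}
For every $j\ge1$, we give a planar obstacle for which every pair of zero-in and zero-out functions $S,Z$ produces at least $j$ equilibria of $Sa+Zb$ in $M$. We do not assume $S+Z=1$, and the factors $\alpha,\beta$ are arbitrary.

Let $\phi=y$, $\gamma_0=1$, $\Omega=E$, $k_p=k=1/10$, $c=-1$ and $N=4(j+1)$. In polar coordinates $(\varrho,\vartheta)$, put
\[
\varphi=\ln\varrho-\frac{\cos N\vartheta}{N}\qquad\text{for }\varrho\ge e^{-3},
\]
and extend $\varphi$ smoothly to the inner disk with values below $-1$. Assumptions \ref{a1}--\ref{a3} hold when $a$ is forward complete, and \eqref{E} holds because $\cC=\emptyset$.

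On $K$, the angle from $-a$ to $b$ is
\[
D=\vartheta+\frac\pi2+\arctan(\sin N\vartheta)-\arctan\frac{|\varphi|}{10}-\arctan\frac y{10}.
\]
Since $|\varphi|\le1$ and $|y|\le e$ on $K$, the last two terms have total size at most $(1+e)/10<\pi/8$. The sector $|\vartheta+\pi/2|\le\pi/8$ contains at least $j+1$ consecutive rays on which $\sin N\vartheta=\pm1$, with alternating signs. On each of them, $D$ has the sign of $\sin N\vartheta$.

The part of $K$ between two consecutive rays is a rectangle in the coordinates $(\vartheta,\varphi)$. The function $D$ has strictly opposite signs on one pair of opposite sides. The function $S\|a\|-Z\|b\|$ has strictly opposite signs on the other pair. By the Poincar\'e--Miranda theorem, both vanish at some interior point, and there $Sa+Zb=0$. For $j\ge2$, Condition C.2 of \cite{yao} therefore fails for all weights, while Theorem \ref{t1} applies.

\subsection{A prescribed tangential field can fail in 3D}\label{ex2}
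Let $\cP$ be the $z$-axis, $a=(-x,-y,1)$, and $b=\nabla\varphi\times v-k\varphi\nabla\varphi$ with $v=(0,0,1)$. Write $\varrho^2=x^2+y^2$. Take a ball with a dent, such that $\varphi=-z-\varrho^2$ near the set
\[
\Lambda=\{\varrho\le1/2,\ c\le-z-\varrho^2\le0\}.
\]
On $\Lambda\cap\cR$ we have $a\cdot\nabla\varphi=2\varrho^2-1<0$. On $\Lambda\cap\cQ$ we have $b\cdot\nabla\varphi>0$. Within $\Lambda$, every blend satisfies
\[
\frac d{dt}\varrho^2=\big(-2S+4k\varphi(1-S)\big)\varrho^2 ,
\]
which is negative for $\varrho=1/2$. So $\Lambda$ is positively invariant for every weight, and it has positive volume. Yet \eqref{E} holds, because $a$ has no zeros. Thus Theorem \ref{t1} would be false for $n=3$ if $\Omega$ were prescribed arbitrarily.

\subsection{The speed margin cannot be zero}
Let $\phi=y$ and $a=(-1,-y)$, so that the robot has unit speed on the path. With $\be=(-1,0)$, Theorem \ref{t3} applies to any obstacle satisfying Assumption \ref{a2} that stays in a horizontal strip and has $\sup_t\|\dot p(t)\|<1$. Now let the reactive area be a disk centered on the path, with $\dot p=(-1,0)$. Then $\tilde a=(0,-y)$ points outward nowhere on $\cR$, so no trajectory of \eqref{moving} leaves the disk, whatever the weight. Hence $\delta>0$ cannot be relaxed to $\delta=0$.

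\section{Conclusion and future work}\label{s8}
Under Assumptions \ref{a1}--\ref{a3}, one outward-pointing nominal vector on each reactive boundary is necessary and sufficient for some composite field to solve the VF-CAPF problem. In the plane, only the weights have to be designed. The proof rests on the density in \eqref{weight} and does not count equilibria or closed orbits. For this reason it extends to higher dimensions and, under the hypotheses of Theorems \ref{t2} and \ref{t3}, to convergence and to translating obstacles.

Several questions remain. The constants $\sigma,\lambda,\ell$ have not been optimized, and the weights may be steep near the reactive boundary. The designs in Theorem \ref{t2} use all obstacles at once, and the planar closed-path result allows only one passage of the path through each reactive area. Finally, all results concern integral curves. Vehicles with a bounded turning rate require a separate analysis.

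\end{document}
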